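# When Two Levels of Speculation Beat One: Exact Thresholds and Optimal Schedules for Lookahead Reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Reasoning models can be accelerated by speculating on tokens and on whole steps, but the two levels share one parallelism budget $M$. Fu et al. proved that the best allocation uses both levels when the acceptance rates lie in $(0.52,0.8)$, the drafters are cheap, and $M$ is even and at least 16. We replace this sufficient condition by a necessary and sufficient one, valid for all rates, costs and budgets. On their parameter region, the budgets that always require a hybrid are exactly $M=12$ and $M\ge14$. We then let a scheduler give different token widths to different steps and change them over time. In this class, a hybrid wins exactly when token drafting is profitable and its last slot adds less speedup than the step acceptance rate. On the same region, the sharp threshold falls to $M=4$. Finally, a linear program yields a $(1-\varepsilon)$-optimal scheduler, and matching the optimum with fixed widths can take an arbitrarily large multiple of the budget.

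## 1 Introduction

Large reasoning models write long chains of thought, and decoding them one token at a time is slow. Token-level speculative decoding (SD) [2] checks several drafted tokens in one target pass. Lookahead Reasoning, due to Fu, Ge, Shao, Deng and Zhang [1], adds a second level, in which the target works on several drafted steps at once. Running $k_1$ steps with $k_2$ token positions each occupies $k_1k_2$ parallel slots. A system with $M$ slots must therefore decide how to divide them.

The main theorem of [1] states that, for the asynchronous algorithm, every optimal division has $k_1,k_2\ge2$. It assumes that $M\ge16$ is even and that the acceptance rates $\alpha_i$ and relative draft costs $c_i$ lie in

$$\mathcal B=\{0.52<\alpha_1,\alpha_2<0.8,\quad 0<c_1<1/3,\quad 0<c_2<1/5\}.$$

Index 1 refers to steps and index 2 to tokens. To our knowledge, this is the strongest existing result on the question. It has two limits. First, it is silent outside $\mathcal B$, although 11 of the 14 step acceptance rates reported for the method in [1, Table 1] are below 0.52. Second, it gives every step the same width, even though deeper steps are more likely to be discarded.

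This paper removes both limits, using two observations. The logarithm of the asynchronous speedup is concave in the logarithm of the width, so local comparisons decide global optimality. Also, each step becomes available at a known time and has diminishing returns from extra slots. This structure makes a linear relaxation of the general scheduling problem exact.

Our contributions are the following.

1. For the problem posed in [1], we characterize exactly when a hybrid is required (Theorem 2). On $\mathcal B$ we find the sharp set of budgets and the sharp guaranteed gain (Corollary 3).
2. For schedulers with arbitrary time-varying widths, we give a closed-form criterion, which also holds when acceptances within a stage are dependent (Theorem 4).
3. We compute the optimal speedup of such schedulers to any accuracy (Theorem 1) and quantify the budget that fixed widths waste (Theorem 5).

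## 2 Background

Throughout, $0<\alpha_i<1$, $0\le c_i<1$, and $M\ge2$ is an integer. We write $N_\alpha(k)=(1-\alpha^k)/(1-\alpha)$ and $x_+=\max(x,0)$.

**Speculative Decoding.** With $k$ token positions per target pass, SD has speedup [2]

$$g(k)=\frac{N_{\alpha_2}(k)}{1-c_2+c_2k}.\tag{1}$$

**Lookahead Reasoning.** Generation is divided into *stages*. In each stage the draft model writes steps $0,1,2,\dots$ in order. The target may begin its own version of step $j$ once drafts $0,\dots,j-1$ exist. A verifier compares the two versions in order and accepts each draft independently with probability $\alpha_1$. At the first rejection, the target's version is kept and a new stage begins. A stage with $X$ accepted drafts thus outputs $X+1$ steps. As in [1], steps have equal length, there is one draft branch, and verification is free.

The synchronous speedup $f_{\rm sync}$ is (1) with parameters $(\alpha_1,c_1)$. The two cases of the asynchronous speedup in [1, Theorem 2] rearrange into one formula:

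$$\frac1{f_{\rm async}(k)}=1-\alpha_1+\alpha_1c_1+(1-\alpha_1)\frac{\alpha_1^k\,(1-c_1k)_+}{1-\alpha_1^k}.\tag{2}$$

Unless stated otherwise, $f=f_{\rm async}$. The allocation problem of [1] is

$$H(M)=\max\{f(k_1)g(k_2):\ k_1,k_2\in\mathbb N^+,\ k_1k_2\le M\}.\tag{3}$$

Fu et al. charge $\min\{k_1,\lceil1/c_1\rceil\}$ in place of $k_1$. This is equivalent, since $f_{\rm async}$ is constant from $\lceil1/c_1\rceil\ge2$ on.

**Notation.** The best single-level speedups with $m$ slots are

$$u(m)=\max_{1\le k\le m}f(k),\qquad v(m)=\max_{1\le k\le m}g(k).$$

Put $v(0)=0$ and $\delta_\ell=v(\ell)-v(\ell-1)$. Lemma 2 in the appendix shows that $1=\delta_1\ge\delta_2\ge\dots\ge0$.

## 3 Method

This section defines general schedules, determines their optimal speedup, and then settles when both levels of speculation are needed. All proofs are in Appendix A.

### 3.1 Elastic Schedules: Moving Slots Between Steps

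Measure time so that a target step without SD takes one unit. As in [1], the draft model also benefits from SD and is not charged to the budget. We let it use its best width up to $M$, so a draft step takes time

$$\tau=c_1/v(M).$$

Pure and hybrid schedules use this same drafter. Target step $j$ is *released* at time $j\tau$ of the stage.

An **elastic schedule** gives $m_j(t)$ slots to step $j$ at time $t$. The functions $m_j$ are piecewise constant with nonnegative integer values, and they obey three rules.

1. **Budget.** $\sum_jm_j(t)\le M$.
2. **Availability.** Only released, unfinished steps hold slots.
3. **Progress.** Step $j$ gains work at rate $v(m_j(t))$ and finishes when it has one unit. Every step eventually finishes if the stage is not stopped.

Let $C_j$ be the first time at which steps $0,\dots,j$ have all finished. Then

$$C_j\ge j\tau+1/v(M)>(j+1)\tau,\tag{4}$$

so draft $j$ is ready for comparison by time $C_j$. The stage ends at $C_X$. By the law of large numbers, the speedup is

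$$S=\mathbb E[X+1]/\mathbb E[C_X].$$

Let $S^*(M)$ be the supremum of $S$ over elastic schedules. The pipeline of [1] with widths $(k_1,k_2)$ starts step $j$ no earlier than $jc_1/g(k_2)\ge j\tau$, and $g(k_2)\le v(k_2)$. Hence $S^*(M)\ge H(M)$.

This definition covers schedulers that react to the verifier, because every verdict seen before a stage ends is an acceptance. Randomization and memory of earlier stages only mix schedules, so they cannot lower the infimum of $\mathbb E[C_X]$.

The following schedule gives each slot to its best marginal use, a standard rule in SD (§5).

> **Algorithm 1 (Greedy Elastic Schedule).** At every release or completion:
>
> 1. Number the $q$ released, unfinished steps $j=0,\dots,q-1$, oldest first.
> 2. Give the pair $(j,\ell)$ the score $\alpha_1^j\delta_\ell$, for $1\le\ell\le M$.
> 3. Select the $M$ highest scores, breaking ties by smaller $j$ and then smaller $\ell$.
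> 4. Give each step one slot for each of its selected pairs.

### 3.2 Theoretical Speedup Analysis for Elastic Schedules

Let $R_q$ be the total score that Algorithm 1 selects when $q$ steps are available, and let $R=R_M$.

To find the optimum itself, fix a horizon $n$. Consider the following program, with indices $0\le i\le j\le r<n$ and $1\le\ell\le M$:

$$
\begin{aligned}
T_n=\min\ &\sum_{i\le r}\alpha_1^{\,i}\,y_{ir}\\
\text{subject to }\ &\sum_{i\le r}y_{ir}=\tau &&(0\le r\le n-2),\\
&0\le z_{irj\ell}\le y_{ir},\qquad \sum_{j,\ell}z_{irj\ell}\le My_{ir},\\
&\sum_{i,r:\ i\le j\le r}\ \sum_\ell\delta_\ell\,z_{irj\ell}\ge1&&(0\le j<n).
\end{aligned}\tag{5}
$$

Here $y_{ir}$ represents the time during which $i$ is the oldest unfinished step and $r$ is the newest released one. The variable $z_{irj\ell}$ represents the part of that time during which step $j$ holds at least $\ell$ slots. The program does not require these periods to occur in a consistent order. We prove that it is exact nonetheless.

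**Theorem 1 (Optimal Speedup).**

**(a)** The speedup of Algorithm 1 satisfies

$$\frac{R}{1+\tau\sum_{q=1}^{M-1}(R-R_q)}\le S_{\rm greedy}\le S^*(M)\le R.$$

In particular, Algorithm 1 is optimal when $c_1=0$.

**(b)** For every $n\ge1$, $T_n$ is the minimum of $\mathbb E[C_{\min(X,n-1)}]$ over elastic schedules, and

$$\frac{1-\alpha_1^n}{(1-\alpha_1)T_n}\le S^*(M)\le\frac1{(1-\alpha_1)T_n}.$$

Two linear programs of size $O(n^3M)$ produce a schedule whose speedup is at least the left side. Taking $n=\lceil\ln\varepsilon/\ln\alpha_1\rceil$ gives a $(1-\varepsilon)$-optimal schedule.

### 3.3 Exact Conditions for Hybrid Optimality under Concurrency Constraints

**Fixed Widths.** Call $M$ a *hybrid budget* if every maximizer in (3) has $k_1,k_2\ge2$. Equivalently, $H(M)>\max\{u(M),v(M)\}$.

**Theorem 2 (Hybrid Optimality for Fixed Widths).** Let $f$ be $f_{\rm async}$ or $f_{\rm sync}$.

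**(a)** Let $p$ be the least prime factor of $M$. Then $M$ is a hybrid budget if and only if

$$\max_{2\le k\le p}u(k)\,v(\lfloor M/k\rfloor)>v(M)\quad\text{and}\quad\max_{2\le k\le p}v(k)\,u(\lfloor M/k\rfloor)>u(M).\tag{6}$$

For even $M$, these are the two comparisons $u(2)v(M/2)>v(M)$ and $v(2)u(M/2)>u(M)$.

**(b)** If $M$ is a hybrid budget, so is every even $M'\ge M$.

**(c)** Hybrid budgets exist if and only if $f(2)>1$ and $g(2)>1$. For the asynchronous algorithm, this is the single condition $\alpha_2>c_2$. When hybrid budgets exist, they include every $M$ with

$$\alpha_1^{\lfloor M/2\rfloor}\le1-\frac1{g(2)}\quad\text{and}\quad\alpha_2^{\lfloor M/2\rfloor}\le1-\frac1{f(2)}.\tag{7}$$

**(d)** The upper limit $p$ in (6) cannot be lowered for any composite $M$. For every $B$, there are parameters with $c_1,c_2>0$ whose hybrid budgets in $[2,B]$ are exactly the composite numbers. For these budgets, no $k<p$ satisfies either inequality in (6).

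**Corollary 3 (Sharp Form of the Theorem of Fu et al.).** For the asynchronous algorithm, $M$ is a hybrid budget at every point of $\mathcal B$ if and only if $M=12$ or $M\ge14$. Moreover,

$$\inf_{\mathcal B,\ \text{even }M\ge16}\ \frac{H(M)}{\max\{u(M),v(M)\}}=\frac{19}{15\,(1+0.8^8)}=1.0846\ldots$$

**Elastic Widths.** The dependence on divisibility disappears when widths may vary. Call a schedule *token-only* if at most one step holds slots at any time, and *step-only* if no step ever holds more than one slot.

**Theorem 4 (Hybrid Optimality among All Elastic Schedules).** Let $c_1>0$. Then $S^*(M)$ strictly exceeds the suprema over token-only schedules and over step-only schedules if and only if

$$\alpha_2>c_2\qquad\text{and}\qquad g(M)-g(M-1)<\alpha_1.\tag{8}$$

The second inequality holds whenever $\alpha_2^{M-1}<\alpha_1$. Condition (8) holds throughout $\mathcal B$ if and only if $M\ge4$.

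More generally, let $X$ have any distribution with finite mean, unbounded support and $\Pr(X=0)>0$, independently across stages. Then criterion (8) remains valid with $\alpha_1$ replaced by $\alpha^*=\sup_{j\ge0}\Pr(X\ge j+1\mid X\ge j)$.

The criterion does not depend on $c_1$. It compares the gain from the last token slot with the gain from the first slot on the next step.

**Theorem 5 (Budget Cost of Fixed Widths).**

**(a)** If $c_1=c_2=0$, then $S^*(M)\le H(2M)$ for all $M$. The factor 2 is optimal for every $\alpha_1,\alpha_2$: if $1\le\kappa<2$, then $S^*(M)>H(\lfloor\kappa M\rfloor)$ for all large $M$.

**(b)** With positive draft costs, no constant factor suffices. For every integer $K\ge1$, there are parameters with $c_1,c_2>0$ and a budget $M$ such that $S^*(M)>H(KM)$.

## 4 Numerical Examples

The numbers below are evaluations of the formulas above, not GPU measurements.

**Measured Acceptance Rates.** The step acceptance rates of Lookahead Reasoning in [1, Table 1] range from 0.30 to 0.63. Enlarge $\mathcal B$ to allow $0.30\le\alpha_1<0.8$, keeping its other ranges. By (12) in the appendix, $f(2)\ge1.3/1.07$. Therefore

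$$1-1/f(2)>0.176>0.8^8,\qquad 1-1/g(2)>4/19>0.8^8.$$

By (7), every $M\ge16$ is a hybrid budget on this larger region. For elastic schedules $M\ge7$ suffices, since $0.8^6<0.30$.

**Effect of Elastic Widths.** The table gives speedups for $\alpha_1=\alpha_2=0.6$ and $c_1=c_2=0$.

| $M$ | 3 | 4 | 5 | 6 | 8 | 16 |
|---|---|---|---|---|---|---|
| Best single level | 1.960 | 2.176 | 2.306 | 2.383 | 2.458 | 2.499 |
| Best fixed widths, $H(M)$ | 1.960 | 2.560 | 2.560 | 3.136 | 3.482 | 4.735 |
| Best elastic schedule, $S^*(M)$ | 2.200 | 2.560 | 2.920 | 3.280 | 3.712 | 4.870 |

## 5 Related Work

**Speculative Decoding.** The closest work is [1], which supplies the stage model, formula (2) and problem (3). Comparing a pure allocation with $(2,M/2)$ or $(M/2,2)$ is also their idea. For the *synchronous* algorithm, their Theorem 3 gives a two-comparison test for even $M\ge4$, assuming $f(2),g(2)>1.157$. Their Lemmas 4 and 5 use monotone logarithmic derivatives in that setting. We establish the corresponding concavity for the asynchronous speedup, and remove the parameter and parity restrictions in both settings.

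Distributed speculative inference [3] earlier analyzed asynchronous verification at the token level, including the latency with enough target servers. Spending a verification budget on the candidates most likely to survive underlies Sequoia [4], EAGLE-2 [5] and batch schedulers such as ForeSpark [6]. Algorithm 1 applies that principle across reasoning steps. Other theory concerns speculation on verification outcomes [7], hierarchies of drafters [8] and limits of token trees [9].

**Parallel Scheduling.** Optimal allocations for parallelizable jobs that are all present at time zero are known for power-law speedups [10] and for general concave speedups [11]. With release times, Baptiste et al. [12] give an exact linear program for the mean flow time of equal-length jobs that use one machine at a time. Our problem has release times, concave speedups and weights together. To turn a solution of (5) into a schedule, we use an uncrossing argument followed by McNaughton's wrap-around rule [13].

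## 6 Limitation and Conclusion

We have determined when two levels of speculation beat one, both for the fixed-width problem of [1] and for elastic schedules. We have also computed the optimal elastic speedup to arbitrary accuracy.

The results keep the idealizations of [1]: equal step lengths, one draft branch, free in-order verification, and SD represented by its average rate. Elastic schedules also assume that moving slots is free. For prime budgets not covered by (7), test (6) is an exhaustive comparison. The strict gain in Theorem 4 can be small. The separations in Theorem 5 occur near the speedup ceiling, where a large difference in budget corresponds to a small difference in speed. Unequal step lengths and multi-branch drafting remain open.

## Appendix A. Detailed Speedup Analysis

We prove the theorems first. They use three lemmas about $f$ and $g$, which are proved independently in §A.3.

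### A.1 Performance of Elastic Schedules

**Notation.** Let $s_j=\Pr(X\ge j)$, so that $s_j=\alpha_1^j$ under independent acceptance. Let $J(t)$ be the oldest unfinished step at time $t$ when the stage is never stopped. It is finite, because $v(m)\le m$ bounds the total work rate by $M$. With $C_{-1}=0$,

$$T:=\mathbb E[C_X]=\sum_{j\ge0}s_j(C_j-C_{j-1})=\int_0^\infty s_{J(t)}\,dt.\tag{9}$$

Stopping this integral at $C_{n-1}$ gives $\mathbb E[C_{\min(X,n-1)}]$. Since each step receives exactly one unit of work,

$$\mathbb E[X+1]=\sum_{j\ge0}s_j=\int_0^\infty\sum_{j\ge J(t)}s_j\,v(m_j(t))\,dt.\tag{10}$$

**Proof of Theorem 1(a).**

**Step 1: Upper bound.** The scores are nonincreasing in both coordinates. With our tie-breaking, the selected set is therefore closed under decreasing either coordinate. In particular, $R_q=R$ for all $q\ge M$.

For any schedule, $\sum_{j\ge J}\alpha_1^{j-J}v(m_j)$ is a sum of the scores of at most $M$ distinct pairs, so it is at most $R$. Equations (9) and (10) give $\mathbb E[X+1]\le RT$.

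**Step 2: Lower bound.** Algorithm 1 gives an older unfinished step at least as many slots as a newer one. Hence the finished steps always form a prefix. If $q(t)$ steps are available, the integrand of (10) equals $\alpha_1^{J(t)}R_{q(t)}$. By (4), $q(t)\ge1$, so $T$ is finite. If $\tau=0$, then $R_{q(t)}=R$ at all times and we are done.

If $\tau>0$, then $q(t)=\lfloor t/\tau\rfloor+1-J(t)$. Each pair of values of $(J,q)$ therefore occurs for time at most $\tau$. Consequently,

$$\frac1{1-\alpha_1}=RT-\int_0^\infty\alpha_1^{J(t)}(R-R_{q(t)})\,dt\ \ge\ RT-\frac{\tau}{1-\alpha_1}\sum_{q=1}^{M-1}(R-R_q).$$

Rearranging gives the claim. ∎

**Proof of Theorem 1(b).**

**Step 1: Every schedule gives a feasible solution.** For $t<C_{n-1}$, let $r(t)$ be the newest released step among $0,\dots,n-1$. By (4), $J(t)\le r(t)$ and $C_{n-1}>n\tau$.

Let $y_{ir}$ be the total time before $C_{n-1}$ with $(J(t),r(t))=(i,r)$. Let $z_{irj\ell}$ be the part of that time with $m_j(t)\ge\ell$. Since $v(m)=\sum_{\ell\le m}\delta_\ell$, all constraints of (5) hold. The objective equals $\mathbb E[C_{\min(X,n-1)}]$. Thus

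$$T_n\le\mathbb E[C_{\min(X,n-1)}]\le T,$$

which gives the upper bound on $S^*(M)$.

**Step 2: Some optimal solution has no crossing.** The set of optimal solutions is nonempty and compact, because all objective coefficients of $y$ are positive. Choose one that maximizes $\sum ir\,y_{ir}$. This is the second linear program. We claim that there are no indices

$$i<i'\le r<r'\qquad\text{with}\qquad y_{i'r}>0,\quad y_{ir'}>0.$$

Suppose there are. Define arrays $A_{j\ell}=z_{i'rj\ell}/y_{i'r}$ and $B_{j\ell}=z_{ir'j\ell}/y_{ir'}$, extended by zero. Their entries lie in $[0,1]$, and their entry sums satisfy $|A|,|B|\le M$.

Split $B=B^-+B^0+B^+$ according to whether $j<i'$, $i'\le j\le r$, or $j>r$. Put $\theta=|B^-|/(|B^-|+|B^+|)$, with $\theta=0$ if the denominator vanishes. Set

$$A'=B^-+(1-\theta)A+\theta B^0,\qquad B'=B^++\theta A+(1-\theta)B^0.$$

Then $A'+B'=A+B$, and all entries lie in $[0,1]$. The array $A'$ is supported on $i\le j\le r$, and $B'$ on $i'\le j\le r'$. Also,

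$$|A'|\le|B^-|+(1-\theta)M+\theta\,(M-|B^-|-|B^+|)=M,$$

and likewise $|B'|\le M$.

Take $0<\eta\le\min(y_{i'r},y_{ir'})$ and change four blocks of variables $(y,z)$:

- Subtract $\eta(1,A)$ from block $(i',r)$ and $\eta(1,B)$ from block $(i,r')$.
- Add $\eta(1,A')$ to block $(i,r)$ and $\eta(1,B')$ to block $(i',r')$.

The row and column sums of $y$ are unchanged, as is the work assigned to each step. The capacity constraints still hold. So the new solution is feasible and optimal. But $\sum ir\,y_{ir}$ has increased by $\eta(i'-i)(r'-r)>0$, a contradiction.

**Step 3: A solution without crossings can be executed.** Give each block with $y_{ir}>0$ a time interval of length $y_{ir}$. Place these intervals consecutively, ordered by $r$ and then by $i$. Blocks with second index $r$ start no earlier than $r\tau$, so they involve only released steps. By Step 2, $i$ is nondecreasing along the whole sequence.

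Inside block $(i,r)$, treat each pair $(j,\ell)$ as a task of length $z_{irj\ell}$. Concatenate the tasks along $[0,My_{ir})$, and cut this interval into $M$ pieces of length $y_{ir}$, one per slot. No task runs on two slots at once, since its length is at most $y_{ir}$.

When tasks $(j,\ell_1),\dots,(j,\ell_m)$ are running, the indices $\ell_1,\dots,\ell_m$ are distinct and step $j$ holds $m$ slots. Its rate is

$$v(m)=\delta_1+\dots+\delta_m\ge\delta_{\ell_1}+\dots+\delta_{\ell_m}.$$

Hence every step $j<n$ finishes. We withdraw its slots when it does.

Step $j$ is served only in blocks with first index at most $j$. So when block $(i,r)$ starts, all steps before $i$ have finished, and $J(t)\ge i$ throughout the block. It follows that

$$\int_0^{C_{n-1}}\alpha_1^{J(t)}dt\le\sum_{i\le r}\alpha_1^iy_{ir}=T_n.$$

Together with Step 1, this proves that the program is exact.

**Step 4: Repeat the schedule.** At time $C_{n-1}$, run the same schedule on the next $n$ steps, and continue in this way. Release times are respected because $C_{n-1}>n\tau$. By (9), $T\le T_n/(1-\alpha_1^n)$, which gives the lower bound. ∎

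### A.2 Optimal Strategies under Concurrency Constraints

**Proof of Theorem 2.** By Lemma 1, there are concave nondecreasing functions $U,V$ on $[0,\infty)$ with $U(\ln k)=\ln u(k)$ and $V(\ln k)=\ln v(k)$ for all positive integers $k$. In particular, $U(0)=V(0)=0$. Note also that

$$H(M)=\max_{1\le k\le M}u(k)\,v(\lfloor M/k\rfloor).$$

**Step 1: The exact test.** The function $W(t)=U(t)+V(\ln M-t)$ is concave on $[0,\ln M]$, and $W(0)=\ln v(M)$. For $1\le k\le M$,

$$u(k)\,v(\lfloor M/k\rfloor)\le e^{W(\ln k)},$$

with equality when $k$ divides $M$.

Suppose the first inequality in (6) fails. Then no $k\le p$ improves on $v(M)$. Since $p$ divides $M$, we also have $W(\ln p)\le W(0)$. Concavity gives $W(t)\le W(0)$ for all $t\ge\ln p$, so $H(M)=v(M)$.

If the first inequality holds, then clearly $H(M)>v(M)$. Exchanging $u$ and $v$ shows that the second inequality is equivalent to $H(M)>u(M)$. This proves (a).

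**Step 2: Larger even budgets.** If $H(M)>v(M)$, then $W(\ln k)>W(0)$ for some $k\ge2$. By concavity $W(\ln2)>W(0)$, that is,

$$U(\ln2)>V(\ln M)-V(\ln M-\ln2).$$

The right side is nonincreasing in $M$. Hence $u(2)v(M'/2)>v(M')$ for every even $M'\ge M$. The symmetric argument completes (b).

**Step 3: Existence.** If $g(2)\le1$, concavity gives $v(k)=1$ for all $k\ge1$. Then $H=u$ and no budget is hybrid. The case $f(2)\le1$ is symmetric.

For the converse, put $m=\lfloor M/2\rfloor$ and $\rho_\alpha(M)=(1-\alpha^M)/(1-\alpha^m)$. We have $H(M)\ge g(2)u(m)$ and $H(M)\ge f(2)v(m)$. Lemma 3 therefore gives

$$\frac{H(M)}{\max\{u(M),v(M)\}}\ge\min\left\{\frac{g(2)}{\rho_{\alpha_1}(M)},\ \frac{f(2)}{\rho_{\alpha_2}(M)}\right\}.\tag{11}$$

Since $\rho_\alpha(M)<1/(1-\alpha^m)$, the right side exceeds 1 under (7). If $f(2),g(2)>1$, then (7) holds for all large $M$.

Finally, $g(2)=(1+\alpha_2)/(1+c_2)$. The last term of (2) is strictly smaller at $k=2$ than at $k=1$, so $f_{\rm async}(2)>f_{\rm async}(1)=1$. This proves (c).

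**Step 4: The role of the least prime factor.** Take $c_1=c_2=0$ and $\alpha_1=\alpha_2=\alpha$, so that $u=v=N_\alpha$. For $k,l\ge2$,

$$N_\alpha(kl)=N_\alpha(k)\sum_{i<l}\alpha^{ki}<N_\alpha(k)N_\alpha(l).$$

Thus each divisor $k$ of $M$ with $1<k<M$ strictly beats both pure allocations.

If $k<M$ does not divide $M$, then as $\alpha\to1$,

$$N_\alpha(k)N_\alpha(\lfloor M/k\rfloor)-N_\alpha(M)\ \longrightarrow\ k\lfloor M/k\rfloor-M<0.$$

Fix $\alpha<1$ so that all these differences are negative for $M\le B$. We now have finitely many strict inequalities, and they persist for small positive $c_1,c_2$. This proves (d). ∎

**Proof of Corollary 3.**

**Step 1: Sufficiency.** For $c_1\le1/2$, formula (2) gives

$$f(2)=\frac{1+\alpha_1}{1+c_1\alpha_1(1-\alpha_1)}.\tag{12}$$

This decreases in $c_1$. It increases in $\alpha_1$, because its derivative has the sign of $1-c_1+2c_1\alpha_1+c_1\alpha_1^2$. On $\mathcal B$ we therefore have $f(2)>1.52/1.0832>19/15$ and $g(2)>1.52/1.2=19/15$.

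By Lemma 3, $\rho_{\alpha_i}\le\rho:=\rho_{0.8}$. So the ratio in (11) exceeds $19/(15\rho(M))$. Now

$$\rho(12)=1+0.8^6=1.262144<\frac{19}{15},\qquad \rho(M)<\frac1{1-0.8^7}<1.266<\frac{19}{15}\quad(M\ge14).$$

All these budgets are therefore hybrid. For even $M\ge16$ we have $\rho(M)\le1+0.8^8$, which gives the lower bound on the infimum.

**Step 2: Necessity.** Consider the boundary point $(\alpha_1,c_1,\alpha_2,c_2)=(0.8,\,0,\,0.52,\,0.2)$. There $f=N_{0.8}$, and

$$g(2)=\frac{19}{15},\qquad g(3)=\frac{1.7904}{1.4}<1.279,\qquad g(4)=\frac{1.931008}{1.6}<g(3).$$

By Lemma 1, $g(k)<1.279$ for all $k$. Any allocation with $k_2\ge2$ thus has value below $1.279\,N_{0.8}(\lfloor M/2\rfloor)$.

The allocation $(M,1)$ has value $\rho(M)\,N_{0.8}(\lfloor M/2\rfloor)$, and

$$\rho(M)\ge1+0.8^5>1.32\quad(2\le M\le11),\qquad \rho(13)=\frac{1-0.8^{13}}{1-0.8^6}>1.28.$$

For these budgets, $(M,1)$ strictly beats every hybrid. By continuity, it does so at nearby points of $\mathcal B$.

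**Step 3: Sharpness of the gain.** At the same point, take $M=16$. Allocations with $k_2\ge3$ have value below $1.279\,N_{0.8}(5)<4.3<N_{0.8}(16)$. The optimum is therefore $(8,2)$, and the best pure allocation is $(16,1)$. Their ratio is $19/(15(1+0.8^8))$, and points of $\mathcal B$ approach this value. ∎

**Proof of Theorem 4.** We treat a general distribution of $X$, for which $\alpha^*=\sup_js_{j+1}/s_j$. Independent acceptance is the case $\alpha^*=\alpha_1$.

**Step 1: Token-only schedules are optimal if and only if $\delta_M\ge\alpha^*$.** For a token-only schedule, the integrand of (10) is at most $s_Jv(M)$. Equality holds if the oldest unfinished step always gets all slots, which is feasible by (4). So the best token-only speedup is $v(M)$.

*Case 1: $\delta_M\ge\alpha^*$.* We have $s_j\le\alpha^*s_J$ for $j>J$. Lemma 2 gives $v(m)\le m$ and $v(M)-v(m)\ge(M-m)\delta_M$ for $0\le m\le M$. Hence, for every schedule,

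$$\sum_{j\ge J}s_jv(m_j)\le s_J\bigl[v(m_J)+\alpha^*(M-m_J)\bigr]\le s_Jv(M).$$

By (9) and (10), $S^*(M)=v(M)$.

*Case 2: $\delta_M<s_{j+1}/s_j$ for some $j$.* Start from the schedule that gives all slots to the oldest unfinished step. It finishes step $j$ at time $(j+1)/v(M)$, strictly after step $j+1$ is released.

When step $j$ has $\eta\,v(M-1)$ work left, move one slot to step $j+1$ for time $\eta$, and then resume the original rule. This is feasible for small $\eta\in(0,1)$. During that interval the integrand of (10) is

$$s_jv(M-1)+s_{j+1}>s_jv(M).$$

At all other times it is $s_Jv(M)$. So the speedup exceeds $v(M)$.

**Step 2: The step-only supremum equals $S^*(M)$ if and only if $\alpha_2\le c_2$.** If $\alpha_2\le c_2$, then $v(m)=1$ for all $m\ge1$. Replacing each $m_j$ by $\min(m_j,1)$ changes no completion time.

If $\alpha_2>c_2$, put $\eta=(v(2)-1)\tau>0$ and take any step-only schedule. On $[0,\tau)$ only step 0 is released, so we may give it two slots. This adds at least $\eta$ work by time $\tau$.

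Originally $C_0\ge1$, so $C_0-\eta\ge\tau$ because $v(2)\tau<1$. Step 0 also had at least $1-\eta$ work at time $C_0-\eta$, because its rate was at most 1. The change therefore lowers $C_0$ by at least $\eta$, and it raises no other $C_j$. So $T$ falls by at least $\eta\Pr(X=0)$. This amount does not depend on the schedule, so $S^*(M)$ strictly exceeds the step-only supremum.

**Step 3: The explicit form.** By Lemma 2, $\delta_M=(g(M)-g(M-1))_+\le\alpha_2^{M-1}$. Since $\alpha^*>0$, Steps 1 and 2 give (8).

On $\mathcal B$ we have $\alpha_2>c_2$. For $M\ge4$ we also have $\alpha_2^{M-1}<0.8^3=0.512<\alpha_1$. For $M\in\{2,3\}$, the difference $g(M)-g(M-1)$ tends to $0.8^{M-1}\ge0.64$ as $(\alpha_2,c_2)\to(0.8,0)$. So (8) fails at some points of $\mathcal B$ with $\alpha_1=0.6$. ∎

**Proof of Theorem 5.**

**Step 1: Twice the budget suffices at zero cost.** Let $\lambda_i=\ln(1/\alpha_i)$. Order the pairs $(j,l)$ of nonnegative integers by the weight $\lambda_1j+\lambda_2l$, breaking ties by $j$. This total order is compatible with addition. Let $P$ consist of its first $M$ pairs. Since $\delta_\ell=\alpha_2^{\ell-1}$, Theorem 1(a) gives

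$$S^*(M)=\sum_{(j,l)\in P}\alpha_1^j\alpha_2^l.$$

Let $a$ and $b$ be the largest first and second coordinates in $P$. Then $(a,0)$ and $(0,b)$ lie in $P$.

Take any lattice point $x$ of the box $[0,a]\times[0,b]$, and let $x'=(a,b)-x$. If neither lay in $P$, we would have $x\succ(a,0)$ and $x'\succ(0,b)$. Adding gives $(a,b)\succ(a,b)$, which is impossible. So $P$ contains at least half of the box, and $(a+1)(b+1)\le2M$. Since the box contains $P$,

$$S^*(M)\le N_{\alpha_1}(a+1)N_{\alpha_2}(b+1)\le H(2M).$$

**Step 2: The factor 2 is optimal.** Let $\Lambda=1/((1-\alpha_1)(1-\alpha_2))$. If $k_1k_2\le\kappa M$, then $\min(\lambda_1k_1,\lambda_2k_2)\le\sqrt{\kappa\lambda_1\lambda_2M}$. Therefore

$$\Lambda-H(\lfloor\kappa M\rfloor)\ge\Lambda\,e^{-\sqrt{\kappa\lambda_1\lambda_2M}}.$$

The number of pairs of weight at most $w$ is $w^2/(2\lambda_1\lambda_2)+O(w+1)$, with constants depending on $\lambda_1,\lambda_2$. So the $k$-th pair has weight $\sqrt{2\lambda_1\lambda_2k}+O(1)$. Summing over $k>M$ gives

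$$\Lambda-S^*(M)=O\bigl(\sqrt M\,e^{-\sqrt{2\lambda_1\lambda_2M}}\bigr).$$

For $\kappa<2$ and large $M$, this is the smaller of the two gaps. This proves (a).

**Step 3: No constant factor with positive costs.** First take the limiting parameters $\alpha_1=1/4$, $c_1=0$, $\alpha_2=1$, $c_2=1/2$, where $N_1(k)=k$. Then $v(m)=2(1-\frac1{m+1})$.

The allocation $m_j=\lfloor M2^{-j-1}\rfloor$ uses at most $M$ slots, and $m_j+1\ge M2^{-j-1}$. Hence

$$R\ge\sum_{j\ge0}4^{-j}\cdot2\Bigl(1-\frac{2^{j+1}}M\Bigr)=\frac83\Bigl(1-\frac3M\Bigr).$$

Fixed widths give $\frac83(1-4^{-k_1})(1-\frac1{k_2+1})$. To reach $R$, they need $k_1\ge\log_4(M/3)$ and $k_2\ge M/3-1$. For large $M$ the product of these bounds exceeds $KM$, so $R>H(KM)$.

Fix such an $M$. Both $H(KM)$ and the lower bound in Theorem 1(a) are continuous in the parameters at this point, where that bound equals $R$. The strict inequality therefore persists for some $\alpha_2<1$ and $c_1>0$. This proves (b). ∎

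### A.3 Shape of the Speedup Functions

**Lemma 1.** Let $\phi$ be $f_{\rm async}$, $f_{\rm sync}$ or $g$, extended to real arguments by its formula. Then $t\mapsto\ln\phi(e^t)$ is concave on $[0,\infty)$. Consequently:

- If $\phi(k+1)\le\phi(k)$ for an integer $k\ge1$, the same holds for all larger integers.
- The piecewise linear interpolation of the points $(\ln k,\ \ln\max_{1\le i\le k}\phi(i))$ is concave and nondecreasing.

**Proof.**

**Step 1: Change of variables.** Consider $f_{\rm async}$, and write $\alpha=\alpha_1$, $c=c_1$ and $x=e^t\ge1$. Put

$$\xi=x\ln(1/\alpha),\qquad \nu=\frac1{e^\xi-1},\qquad w=\xi(1+\nu)=\frac{\xi}{1-e^{-\xi}}>1,\qquad\zeta=cx.$$

By (2), $1/f_{\rm async}=(1-\alpha)\Phi$, where

$$\Phi=1+\frac{\alpha c}{1-\alpha}+\nu\,(1-\zeta)_+.$$

We must show that $\ln\Phi$ is convex in $t$. First suppose $\zeta<1$. Bernoulli's inequality gives $\alpha^{-x}-1\ge x(\alpha^{-1}-1)$. Hence $\nu\zeta\le\alpha c/(1-\alpha)$, and so $\Phi\ge1+\nu$.

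**Step 2: Derivatives.** Let dots denote derivatives in $t$. We have $\dot\xi=\xi$, $\dot\zeta=\zeta$, $\dot\nu=-w\nu$ and $\dot w=w(1-\xi\nu)$. Therefore

$$\dot\Phi=-(1-\zeta)w\nu-\zeta\nu,\qquad \ddot\Phi=(1-\zeta)\,w\nu\,(w-1+\xi\nu)+\zeta\nu(2w-1)>0.$$

Using $w>1$, the identity $\xi(1+\nu)=w$, and convexity of the square,

$$\Phi\ddot\Phi\ \ge\ (1+\nu)\ddot\Phi\ \ge\ (1-\zeta)(w\nu)^2+\zeta\nu^2\ \ge\ \dot\Phi^2.$$

So $\ln\Phi$ is convex and decreasing where $\zeta<1$. It is continuous, and constant where $\zeta\ge1$. Hence it is convex on all of $[0,\infty)$.

**Step 3: The other functions.** The case $c=0$ shows that $\ln N_\alpha(e^t)$ is concave. The function $\ln(1-c+ce^t)$ is convex. Their difference is concave, which covers $g$ and $f_{\rm sync}$.

Finally, concavity makes the slopes between consecutive points $(\ln k,\ln\phi(k))$ nonincreasing. Taking the running maximum replaces the negative slopes by zero. This gives both consequences. ∎

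**Lemma 2.** For $m\ge1$, we have $\delta_m=(g(m)-g(m-1))_+\le\alpha_2^{m-1}$. Moreover, $1=\delta_1\ge\delta_2\ge\dots\ge0$.

**Proof.** We have $g(0)=0$ and $g(1)=1$. By Lemma 1, once $g$ stops increasing it never increases again. This gives the formula for $\delta_m$.

Subtracting consecutive instances of $(1-c_2+c_2m)g(m)=N_{\alpha_2}(m)$ gives

$$g(m)-g(m-1)=\frac{\alpha_2^{m-1}-c_2\,g(m-1)}{1-c_2+c_2m}\le\alpha_2^{m-1}.$$

If $\delta_{m+1}>0$, then $g(m)>g(m-1)$. In passing from $m$ to $m+1$, the numerator then decreases and stays positive, while the denominator does not decrease. So $\delta_{m+1}\le\delta_m$. If $\delta_{m+1}=0$, this inequality is immediate. ∎

**Lemma 3.** For integers $1\le m\le M$,

$$\frac{u(M)}{u(m)}\le\frac{N_{\alpha_1}(M)}{N_{\alpha_1}(m)},\qquad\frac{v(M)}{v(m)}\le\frac{N_{\alpha_2}(M)}{N_{\alpha_2}(m)}.$$

The ratio $N_\alpha(M)/N_\alpha(m)$ is nondecreasing in $\alpha$.

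**Proof.** Let $\phi$ be one of the three speedup functions, with parameters $(\alpha,c)$. We first show that $D(k)=N_\alpha(k)/\phi(k)$ is nondecreasing. For $g$ and $f_{\rm sync}$, it equals $1-c+ck$. For $f_{\rm async}$, put $e_k=(1-ck)_+$. Then

$$D(k)=(1-\alpha+\alpha c)N_\alpha(k)+\alpha^ke_k.$$

Since $e_{k+1}\ge e_k-c$,

$$D(k+1)-D(k)=\alpha^k\bigl[1-\alpha+\alpha c+\alpha e_{k+1}-e_k\bigr]\ge\alpha^k(1-\alpha)(1-e_k)\ge0.$$

Hence $\phi(k)\le\phi(m)N_\alpha(M)/N_\alpha(m)$ for $m\le k\le M$. Taking running maxima gives the two inequalities.

For the last claim, write

$$\frac{N_\alpha(M)}{N_\alpha(m)}=1+\frac{\sum_{i=0}^{M-m-1}\alpha^i}{\sum_{i=1}^m\alpha^{-i}}.$$

The numerator is nondecreasing in $\alpha$ and the denominator is decreasing. ∎
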